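# Regret Analysis of a Co-Evolutionary Algorithm: Bilinear Games with Regret Beyond $n^{1.5}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Co-evolutionary algorithms often circle an equilibrium instead of settling in it. Hevia Fajardo, Lehre and Lin showed that this costs the algorithm RLS-PD a regret of $\tilde\Theta(n^{1.5})$ per iteration on near-central instances of the Bilinear\* benchmark. We ask how far this bound extends to bilinear games on bit strings with interaction coefficients in $[-1,1]$.

For a small constant $c>0$ and every $2\le k\le n^c$, we construct such a game that has a pure Nash equilibrium and depends only on the numbers of 1-bits in $k$ blocks. On it, the long-run regret of RLS-PD is $\Omega(\sqrt k\,n^{1.5})$ per iteration from every initial pair. This is tight for games with $k$ blocks, and it exceeds $n^{1.5}$ by a polynomial factor when $k=n^{\Omega(1)}$.

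On a sum of these games, and from a suitable initial pair, with high probability every strategy that the maximising player evaluates in $\exp(n^{\Omega(1)})$ iterations has regret $n^{1.5+\Omega(1)}$. Storing these strategies in an archive therefore does not help.

**KEYWORDS:** Runtime analysis, competitive coevolution, regret, lower bounds

## 1 INTRODUCTION

Competitive co-evolutionary algorithms (CoEAs) search for good strategies by letting candidates of opposing players evolve against each other. They need no gradients, which suits them to discrete games. However, progress against the current opponent need not be progress towards an equilibrium, and the search may cycle forever.

The rigorous study of this behaviour began with Lehre's analysis of a population-based CoEA on the Bilinear benchmark [9], followed by work on fitness aggregation [6]. Hevia Fajardo, Lehre and Lin [7] studied Randomised Local Search with Pairwise Dominance (RLS-PD) on Bilinear\*, which is Bilinear with a small tie-breaking term. For equilibria sufficiently close to the centre, they proved an expected runtime of $O(n^{1.5})$ and a total regret of $\tilde\Theta(Tn^{1.5})$ after $T$ iterations. An archive lowers the total regret to $O(n^{3.5})$. Lehre and Lin [10] later proved exponential tail bounds on the times to find and to leave the equilibrium.

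These results concern payoffs that depend on one number per player. Still, $n^{1.5}$ is a plausible answer for all bilinear games with bounded interactions. Rounding a fractional equilibrium independently changes the marginal payoff of each bit by $O(\sqrt n)$ in expectation, and so gives regret $O(n^{1.5})$. We are not aware of an earlier bilinear example on which RLS-PD does worse in the long run.

The closest lower bounds concern fictitious play, another method based on best responses. Daskalakis and Pan [2] slowed it down by adversarial tie-breaking. Wang [13] obtained the rate $t^{-1/3}$ without relying on ties, and Abernethy, Lazarsfeld and Wibisono [1] obtained arbitrarily slow polynomial rates. Those results are about deterministic trajectories of a different algorithm. A construction for RLS-PD has to withstand mutation noise indefinitely.

### 1.1 Our Contributions

Our main result, Theorem 3.1, gives bilinear games with bounded interactions and $k\le n^c$ blocks on which the long-run regret per iteration is $\Omega(\sqrt k\,n^{1.5})$. An estimate needed in its proof, Lemma 2.3, shows that no such game is asymptotically worse. Thus the order $n^{1.5}$ holds for all games with $k$ blocks only when $k$ is bounded. Theorem 4.1 shows that the runtime and archive guarantees of [7], which hold for arbitrary initial pairs, also fail on general bilinear games. We have not optimised $c$.

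The construction couples one large copy of Bilinear to many small ones. Noise in the large copy keeps adding to the duality gap, and the coupling passes this gap to the small copies, where it accumulates.

Several ingredients are borrowed. The coupling is modelled on the ball and vibrating wall of Fermi and Ulam [4, 12]. The duality gap is a known Lyapunov function for best-response dynamics [8] and has been studied as an energy [11]. Lemma 2.2 uses the standard entropy-production method (see [5]). An inner cycle that is kept small by the rest of the game also appears in [13].

## 2 PRELIMINARIES

RLS-PD [7] maintains a predator $x\in\{0,1\}^n$, who maximises a payoff $g$, and a prey $y\in\{0,1\}^n$, who minimises it. Each iteration flips one of the $2n$ bits, chosen uniformly, to obtain $(x',y')$. The new pair is accepted if
$$g(x',y)\ge g(x',y')\ge g(x,y').$$
Equivalently, a flip is accepted when it does not hurt the player who owns the bit.

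### 2.1 Bilinear Games and Regret

**Definition 2.1.** A *bilinear game* is a payoff $g(x,y)=x^\top Ay+f(x,y)$ with $A\in[-1,1]^{n\times n}$ and $f$ affine. It *has $k$ blocks* if the bits can be split into at most $k$ groups, each owned by one player, such that $g$ depends only on the number of 1-bits in each group.

As in [7], the regret of a predator is
$$r(x)=\max_{x'}\min_y g(x',y)-\min_y g(x,y).$$
The *regret rate* is $\lim_{T\to\infty}\frac1T\,\mathrm E\sum_{t\le T}r(x_t)$. The regret is at most the duality gap
$$H(x,y)=\max_{x'}g(x',y)-\min_{y'}g(x,y').$$

### 2.2 Notation and Probability Estimates

Let block $b$ have $n_b$ bits, of which $z_b$ are ones, and let $N=\sum_b n_b$. The *field* $h_b(z)$ is the gain to the block's owner from turning a zero into a one. Then $h(z)=Sz+h(0)$, where $S$ is skew-symmetric with entries in $[-1,1]$. In particular, $h_b$ does not depend on $z_b$. We set $\operatorname{sgn}0=0$.

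We work in continuous time, giving each bit a Poisson clock of rate 1. The count $z_b$ moves up at rate $(n_b-z_b)\mathbf 1\{h_b\ge0\}$ and down at rate $z_b\mathbf 1\{h_b\le0\}$. Write $\kappa(z,z')$ for these rates and $\mathcal L$ for the generator.

One iteration of RLS-PD has transition matrix $\mathrm{Id}+\mathcal L/N$. Hence the regret rate is $\mathrm E_\pi r$, where the stationary distribution $\pi$ is the limit law of the continuous-time chain from the given initial pair.

**Lemma 2.2.** *Let $\pi$ be stationary for a bilinear game with $k$ blocks. Let $\lambda_b$ be the mean rate of up-moves of block $b$, which equals that of its down-moves.*

1. *If $\min\{j,n_b-j\}\ge m>0$, then $\pi(z_b=j)=O\big(\sqrt{k(\lambda_b+1)}/m\big)$.*
2. *For each block $a$, the mean rate of moves that change $\operatorname{sgn}h_a$ is $O(\sqrt{kN})$.*

*Proof.* For a move $z\to z'$, abbreviate $\kappa=\kappa(z,z')$, $\pi=\pi(z)$ and $\pi'=\pi(z')$. Let $\sum^b$ range over the moves of block $b$, and put $\Gamma_b=\sum^b\kappa(\sqrt\pi-\sqrt{\pi'})^2$.

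Since $h_b$ does not depend on $z_b$, the rate of the up-move into a state exceeds that of the up-move out of it by at most 1. The same holds for down-moves. Therefore $\sum^b\kappa\pi=2\lambda_b$ and $\sum^b\kappa\pi'\le2\lambda_b+2$.

The support of $\pi$ is closed under moves, and $\mathrm E_\pi\mathcal L\ln\pi=0$. Applying $\sqrt t\ge1+\frac12\ln t$ with $t=\pi'/\pi$ gives $\sum\kappa\sqrt{\pi\pi'}\ge\sum\kappa\pi$, where the sums are over all moves. Hence $\sum_b\Gamma_b\le2k$.

A *line* is a set of states obtained by fixing all coordinates except $z_b$. On a line with $h_b\ge0$, the flux $F(j)=(n_b-j)\pi(j)$ of the up-move from $j$ satisfies $F(n_b)=0$ and
$$F(j)-F(j+1)=(n_b-j)\big(\pi(j)-\pi(j+1)\big)+\pi(j+1).$$
Telescope this identity, do the same for down-moves, and sum over lines. Any set containing at most one up-move and one down-move per line then has total flux at most
$$F_b:=2+{\sum}^b\kappa|\pi-\pi'|\le2+\sqrt{\Gamma_b(8\lambda_b+4)},$$
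by Cauchy–Schwarz.

The moves leaving the level $z_b=j$ have flux at least $m\,\pi(z_b=j)$, which proves (1). On each line $h_a$ is affine, so at most two moves in each direction change its sign. Cauchy–Schwarz gives $\sum_b2F_b=O(\sqrt{kN})$, which proves (2). □

**Lemma 2.3.** *For a bilinear game with $k$ blocks, $e^tH$ is a submartingale, and $\mathrm E_\pi H=O(\sqrt k\,N^{1.5})$ for every stationary $\pi$.*

*Proof.* We have $H(z)=\max_\zeta\ell_\zeta(z)$, where $\ell_\zeta(z)=(\zeta-z)\cdot h(z)$ and $0\le\zeta_b\le n_b$. By skew-symmetry, $\ell_\zeta$ is affine.

Fix $z$ and let $\zeta$ be $z$ plus the drift at $z$. Then $\zeta_b=n_b$ if $h_b>0$ and $\zeta_b=0$ if $h_b<0$, so $\ell_\zeta(z)=H(z)$. Also
$$\mathcal L\ell_\zeta(z)=\ell_\zeta(\zeta)-\ell_\zeta(z)=-H(z).$$
After a move to $z'$, block $a$ contributes to $H(z')-\ell_\zeta(z')$ only if $\operatorname{sgn}h_a$ has changed. In that case $|h_a(z')|\le1$, and the contribution lies in $[0,n_a]$. Thus
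$$-H\le\mathcal LH\le-H+\sum_an_a\cdot(\text{rate of sign changes of }h_a).$$
The left inequality gives the submartingale. The right one, with $\mathrm E_\pi\mathcal LH=0$ and Lemma 2.2(2), gives the bound. □

### 2.3 Two Standard Tools

**Concentration.** A counting process is a unit Poisson process evaluated at its integrated rate. Let $\Lambda=M^\eta$ for a constant $\eta>0$, and suppose the rate is $O(M)$. Chernoff and union bounds then give the following with probability $1-M^{-\omega(1)}$: on every subinterval of a unit time interval, the count differs from the integrated rate $\lambda$ by at most $\Lambda(1+\sqrt\lambda)$.

**The Erdős–Turán inequality [3].** Let $\mu$ be a probability measure on a circle, with Fourier coefficients $\hat\mu(j)$, and let $M\ge1$. On every arc, $\mu$ differs from the uniform measure by $O\big(1/M+\sum_{j=1}^M|\hat\mu(j)|/j\big)$.

## 3 RLS-PD ACCUMULATES LARGE REGRET

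**Theorem 3.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $2\le k\le n^c$. Some bilinear game with $k$ blocks and a pure Nash equilibrium gives RLS-PD a regret rate of at least $c\sqrt k\,n^{1.5}$ from every initial pair. On every bilinear game with $k$ blocks, the regret rate is $O(\sqrt k\,n^{1.5})$.*

We first define the game. Let $K$ divide $M$, and put $B=\lfloor M^{7/12}\rfloor$, $\varepsilon=1/100$, and
$$m_0=M,\quad\varepsilon_0=\tfrac14,\qquad m_a=M/K,\quad\varepsilon_a=\varepsilon\quad(1\le a\le K).$$
The predator owns blocks $U_0,\dots,U_K$ of sizes $2m_a$ and a block $Q$ of size $2M$. The prey owns blocks $V_0,\dots,V_K$ of sizes $2m_a$ and a block $W$ of size $M+B$. Let $u_a,v_a,q,w$ be the numbers of 1-bits in $U_a,V_a,Q,W$ minus $m_a,m_a,M,B$, respectively. Define
$$\mathrm{Bounce}_{M,K}=\sum_{a=0}^Ku_av_a+w\Big(q+\sum_{a=0}^K\varepsilon_au_a\Big).$$
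Each player has at most $6M$ bits, and the origin is a Nash equilibrium of value 0. Write
$$p_a=v_a+\varepsilon_aw,\qquad d=q+\sum_a\varepsilon_au_a,\qquad\sigma_a=\operatorname{sgn}p_a,\qquad R_a=|u_a|+|p_a|.$$
Also put $\chi_a=\varepsilon_am_a/M$, so that $\sum_a\chi_a\le\frac12$.

The fields of $U_a,V_a,Q,W$ are $p_a,-u_a,w,-d$. With $d^\pm$ the positive and negative parts of $d$,
$$r=\sum_am_a|u_a|+Bd^++Md^-,\qquad H=\sum_am_aR_a+M|w|+Bd^++Md^-.\tag{1}$$
The drifts are
$$\begin{aligned}\mathcal Lu_a&=m_a\sigma_a+O(|u_a|),&\mathcal Lv_a&=-m_a\operatorname{sgn}u_a+O(|v_a|),\\ \mathcal Lq&=M\operatorname{sgn}w+O(|q|),&\mathcal Lw&=M\mathbf 1\{d\le0\}-B\mathbf 1\{d\ge0\}+O(|w|).\end{aligned}\tag{2}$$

**Proposition 3.2.** *There are constants $\eta,c_0,K_0>0$ such that, for all sufficiently large $M$ and all divisors $K$ of $M$ with $K_0\le K\le M^{\eta/4}$, every stationary distribution $\pi$ of RLS-PD on $\mathrm{Bounce}_{M,K}$ satisfies*
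$$\pi\big(r\ge c_0\sqrt K\,M^{1.5}\big)\ge c_0.$$

The idea is as follows. Each pair $(u_a,p_a)$ is an *oscillator* that circles the origin at *radius* $R_a$. The pair $(d,w)$ acts as a ball at height $d$ above a floor shaken by the oscillators. The ball is *in flight* when $d>0$ and *in contact* otherwise. Flights are long enough for noise to randomise the positions of the oscillators on their orbits.

On average, a bounce lowers $R_0$ unless $|w|\gtrsim R_0$, and it raises the other radii unless $R_a\gtrsim K|w|$. Neither trend can persist in a stationary run. Lemma 2.2 forces $R_0\gtrsim\sqrt{M/K}$, so the other radii must be of order $\sqrt{KM}$.

### 3.1 Tame Runs

We assume $K\ge200$ and use the parameters
$$\Lambda=M^\eta,\qquad\delta=M^{-1/48},\qquad L=\Lambda^2\sqrt M,\qquad t_*=M^{-5/16},$$
$$R_{\min}=\sqrt M/\Lambda,\qquad P_{\min}=\sqrt B/\Lambda,\qquad q_*=\lfloor Mt_*+2L\rfloor.$$
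The notation $O^*(\cdot)$ hides a factor $\Lambda^C$, where $C$ is an absolute constant independent of $\eta$. Since $K\le\Lambda^{1/4}$, it absorbs powers of $K$. We choose $\eta$ so small that each of the finitely many terms $O^*(\sqrt\delta)$ below is at most $1/\Lambda$. Note that
$$Bt_*=O^*(\delta P_{\min}),\qquad q_*=O^*(\delta MP_{\min}/B),\qquad L/B=O^*(\delta^4).$$

Oscillator $a$ is *near an axis* if $\min\{|u_a|,|p_a|\}\le1$. At all other times, the moves of one of $U_a,V_a$ lower $R_a$ by 1, and the moves of the other raise it by 1. We call these moves *inward* and *outward*.

A run is *tame* on an interval if two conditions hold there.

- **(T1)** $\sum_aR_a+|w|\le L$ and $|d|\le LM/B$.
- **(T2)** The concentration bound of Section 2.3 holds for the up-moves and the down-moves of each block. For each $a$, it also holds for the inward moves, the outward moves, and the down-moves of $W$ at each value of $\sigma_a$.

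From any state, (T2) holds for one time unit with probability $1-M^{-\omega(1)}$. By (1), $H\le\Lambda M^{1.5}$ implies (T1), and even $\sum_aR_a+|w|\le K\Lambda\sqrt M$.

On a tame interval of length $\ell$, (2) gives the increments
$$\begin{aligned}\Delta q&=M\!\int\!\operatorname{sgn}w\,dt+O^*(\delta M\ell+1/\delta),\\ \Delta d&=M\!\int\!\Big(\operatorname{sgn}w+\sum_a\chi_a\sigma_a\Big)dt+O^*(\delta M\ell+1/\delta),\end{aligned}\tag{3}$$
and
$$\Delta w=\begin{cases}-B\ell+O^*(\delta B\ell+1/\delta)&\text{if }d>0\text{ throughout},\\ M\ell+O^*(\delta M\ell+1/\delta)&\text{if }d<0\text{ throughout}.\end{cases}\tag{4}$$
So, up to these errors, $d$ moves in the direction $\operatorname{sgn}w\neq0$ at a speed between $M/2$ and $3M/2$. By (T1), $w$ keeps a nonzero sign for time at most $O(L/B)=o(\delta)$.

### 3.2 The Ball

A *marker* is a time $\tau$ at which $q$ drops to $q_*$ while $P:=-w(\tau)\ge P_{\min}$. Let $\tau^+$ be the earlier of $\tau+\delta$ and the next time with $q>q_*$. The *bounce* of $\tau$ is the set $\mathcal B$ of contact times in $[\tau,\tau^+]$. Bounces of different markers are disjoint. Define
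$$I=M|\mathcal B|,\qquad D_a=M\int_{\mathcal B}\sigma_a\,dt.$$

**Lemma 3.3.** *Let $\tau$ be a marker of a run that is tame on $[\tau-\delta,\tau+\delta]$.*

1. *The interval from the last zero of $w$ to $\tau$, called the* fall, *is spent in flight and has length $(1+O^*(\delta))P/B$.*
2. *Let $\tau_1$ be the first contact after $\tau$. Then $\mathcal B$ equals $[\tau_1,\tau_1+I/M]$ up to measure $O^*(\delta P/M)$. On this interval $w=s-P+O^*(\delta P)$, where $s=M(t-\tau_1)$. Moreover,*
$$I-2P+\sum_a\chi_aD_a=O^*(\delta P),\qquad1.3P\le I\le4.1P.\tag{5}$$
*This part needs tameness only on $[\tau,\tau^+]$.*
3. *The interval from the start of the fall until $w$ next reaches 0 from above, called the* cycle, *has length $(1+O^*(\delta))I/B$. Different cycles do not overlap.*

*Furthermore, if a run is tame on $[t-2\delta,t+2\delta]$ and $|w(t)|\ge10P_{\min}$, then $t$ lies in the cycle of a marker.*

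*Proof.* (1) While $w<0$, $q$ cannot increase. Thus $d\ge q_*-L>0$ during the fall, and (4) applies.

(2) By (3), $\tau_1\le\tau+2t_*$, so $w(\tau_1)=-P+O^*(\delta P)$. Again by (3), $d$ is negative from $s=O^*(1/\delta)$ onwards for as long as $w<0$. By (4), $w=s-P+O^*(\delta P)$ until $d$ returns to 0. This happens at some $s=O(P)$, with $w=\Omega(P)$. After a further $O^*(1/\delta)$ units of $s$, the ball stays in flight while $w>0$.

Applying (3) to $d$ across the contact gives the equation in (5). The bounds on $I$ follow from $|\sum_a\chi_aD_a|\le I/2$. The ball leaves with $w\ge P/4$, so $q$ exceeds $q_*$ within a further time $2t_*$.

(3) By (4), $w$ falls from $I-P+O^*(\delta P)$ to 0 in time $(1+O^*(\delta))(I-P)/B$. The time from $\tau$ to the end of the bounce is $O^*(\delta P/B)$. Add these to the length of the fall. A cycle consists of one negative excursion of $w$, which contains exactly one marker, and the next positive excursion. Hence cycles do not overlap.

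For the last claim, first suppose that $w(t)\le-3P_{\min}$. Within this negative excursion, let $t'$ and $t''$ be the first times with $w\le-P_{\min}$ and $w\le-3P_{\min}$. Down-moves of $W$ have rate at most $2B$ and require $d\ge0$. Thus $t''-t'\ge P_{\min}/(2B)$ and $q(t'')\ge-L$. By (3), $q(t')>q_*$. Since $w$ cannot increase while $q>q_*$, the excursion contains a marker.

Now suppose that $w(t)\ge10P_{\min}$, and let $t'$ be the start of this positive excursion. Reaching $10P_{\min}$ takes time at least $9.9P_{\min}/M$ and ends with a move that requires $d\le0$. By (3), $d(t')\le-4.9P_{\min}$, and so $d<0$ during the preceding $3.2P_{\min}/M$ time units. At the start of that period $w\le-3P_{\min}$, by (4). The first case applies there and gives a cycle containing $t$. □

### 3.3 The Oscillators

For $\gamma\in\{0,\frac14\}$, the *ideal flow* of oscillator $a$ is
$$\dot u=m_a\operatorname{sgn}p,\qquad\dot p=m_a(\gamma-\operatorname{sgn}u).$$
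It conserves $|u|+|p|-\gamma u$, and its period is proportional to this quantity.

For $\gamma=0$ the orbits are the squares $|u|+|p|=R$. We parametrise them by a *phase* $\theta\in\mathbb R/4\mathbb Z$ that advances at rate $m_a/R$. If the phase is uniform, then each of $u$ and $p$ is uniform on $[-R,R]$.

**Lemma 3.4.** *The following hold on a tame run.*

1. *Let an ideal orbit start at radius at least $R_{\min}/2$ and within distance $e$ of $(u_a,p_a)$, where $M^{1/4}\le e=O^*(\delta\sqrt M)$. For $\gamma=0$, the distance remains $O^*(e)$ during a flight interval of length $O^*(M^{-1/2})$. For $a=0$ and $\gamma=\frac14$, it remains $O^*(\delta\sqrt M)$ during $[\tau_1,\tau_1+I/M]$.*
2. *During a flight interval of length $O^*(\delta^4)$, the quantity $\max\{R_a,R_{\min}/2\}$ varies by $O^*(\delta\sqrt M)$.*

*Proof.* (1) In flight, (2) and tameness show that the increments of $(u_a,p_a)$ differ by $e'=O^*(M^{1/4})$ from the integral of the ideal velocity along the actual path. In the bounce, Lemma 3.3(2) gives the same with $e'=O^*(\delta\sqrt M)$.

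Cut the interval into $O^*(1)$ pieces of length at most $R_{\min}/(100m_a)$. On each piece, compare the actual path with the ideal orbit from the same starting point. The initially larger coordinate keeps its sign on both. The other coordinate therefore has the same constant ideal velocity on both, of modulus at least $3m_a/4$. Its two values differ by at most $e'$, and their signs disagree for time $O(e'/m_a)$. Hence the first coordinate also differs by $O(e')$.

The ideal flow moves each orbit along itself by a fraction of a period that is inversely proportional to the conserved quantity. At radii $\Omega(R_{\min})$ and over time $O^*(M^{-1/2})$, it therefore has Lipschitz constant $O^*(1)$. Propagating the initial error and the error of each piece proves the claim.

(2) It suffices to consider an interval of length $\ell$ on which $R_a\ge R_{\min}/2$. Near an axis, the large coordinate keeps its sign for time $\Omega(R_{\min}/m_a)$, while the small one has drift of modulus $(1+o(1))m_a$ in a fixed direction. By (T2), the times near an axis are covered by $O^*(1+\sqrt M\ell)$ intervals of length $O^*(1/M)$. Each contains $O^*(1)$ moves.

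Away from the axes, inward and outward moves both have rate $m_a+O(L)$. Their net effect on $R_a$ is $O^*(1+L\ell+\sqrt{M\ell})$.

Up to errors of the same order, the moves of $W$ contribute $-\varepsilon_aB\int\sigma_a\,dt$. By (2), $m_a\int\sigma_a\,dt=\Delta u_a+O^*(\sqrt M)$, so this contribution is $O^*(B/\sqrt M)$. All these terms are $O^*(\delta\sqrt M)$. □

Call a marker *good* if $H\le\Lambda M^{1.5}$ and $\min_aR_a\ge R_{\min}$ at that time.

**Lemma 3.5.** *Condition on the state at a good marker $\tau$. The run can be coupled with random points $(\hat u_a,\hat p_a)$ of radii $R_a(\tau)$ whose phases have joint density*
$$1-\sum_a\chi_a\hat\sigma_a,\qquad\text{where }\hat\sigma_a=\operatorname{sgn}\hat p_a,\tag{6}$$
*relative to the uniform distribution. With probability $1-M^{-\omega(1)}$, the run is tame on $[\tau,\tau^+]$, and each $(u_a,p_a)(\tau_1)$ is within $O^*(\delta\sqrt M)$ of $(\hat u_a,\hat p_a)$.*

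*Proof.* Assume (T2), and apply the preceding estimates up to the first failure of (T1). Before $\tau^+$, each radius and $|w|$ grow by at most $R_{\min}+O(P)$, and $|d|\le2q_*$. As $P\le\Lambda\sqrt M$, the sum in (T1) remains $O(K\Lambda\sqrt M)=o(L)$. So (T1) does not fail.

Using $|q|\le q_*$ in (2) gives
$$q(\tau+t_*)=2L+O^*\big(Mt_*^2+\sqrt{Mt_*}\big)=2L+O^*(\delta\sqrt M).$$
In particular, the ball is in flight until $\tau+t_*$.

*The phases become uniform.* Generate the inward and outward moves of oscillator $a$ from two Poisson point processes of unit intensity on $[\tau,\infty)\times[0,\infty)$. A move occurs at each point that lies below its current rate. Use independent processes for different $a$ and for all remaining moves.

Let $Y_a(t)$ be the number of outward points minus the number of inward points in $[\tau,\tau+t]\times[0,m_a]$. The processes $Y_a$ are independent.

The increments of $R_a$ and $Y_a$ differ only through moves of $W$, points at height $m_a+O(L)$, and times near an axis. The last were bounded in the proof of Lemma 3.4. Write $R=R_a(\tau)$. By concentration, for all $t\le t_*$,
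$$R_a(\tau+t)=R+Y_a(t)+O^*(Bt_*),\qquad Y_a(t)=O^*(\sqrt{Mt_*}).$$
Apply Lemma 3.4(1) on consecutive intervals of length $M^{-1/2}$. The phase advances by
$$\int_\tau^{\tau+t_*}\frac{m_a}{R_a}\,dt+O^*(M^{1/4}t_*)=\frac{m_at_*}R-X_a+O^*(\delta),\qquad X_a:=\frac{m_a}{R^2}\int_0^{t_*}Y_a\,dt.$$
Here the expansion of $1/R_a$ costs $O^*(Bt_*^2)=O^*(\delta^2)$.

For an integer $j\ge1$, put $\xi=\pi jm_a/(2R^2)$. The Fourier coefficients of $X_a$ modulo 4 are
$$\mathrm E\,e^{i\pi jX_a/2}=\exp\Big(-2m_a\int_0^{t_*}(1-\cos\xi s)\,ds\Big)\le e^{-\Lambda}.$$
Indeed, the exponent has modulus $\Omega(m_at_*\min\{1,\xi^2t_*^2\})\ge M^{1/16}/\Lambda^{O(1)}$.

By Erdős–Turán and quantile coupling, $X_a\bmod4$ is within $O(1/M)$ of a uniform variable. These couplings can be made independently. So the phases at $\tau+t_*$ are within $O^*(\delta)$ of independent uniform phases $\theta_a$.

*The phases at contact.* Start ideal orbits with $\gamma=0$, phases $\theta_a$ and radii $R_a(\tau)$. Write $u_a[\psi]$ for the first coordinate at phase $\psi$, and put $\omega_a=m_a/R_a(\tau)$. The ideal height
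$$2L-Mt+\sum_a\varepsilon_au_a[\theta_a+\omega_at]$$
decreases at speed at least $M/2$, so it has a unique zero $\hat t\le3L/M$. Let $(\hat u_a,\hat p_a)$ be the ideal positions at $\hat t$. Lemma 3.4(1) gives $\tau_1=\tau+t_*+\hat t+O^*(\delta/\sqrt M)$, and hence the claimed approximation.

The map from $\theta$ to the contact phases $\psi=\theta+\omega\hat t$ is a bijection of the torus, with piecewise affine inverse
$$\theta=\psi-\frac{\omega}{M}\Big(2L+\sum_a\varepsilon_au_a[\psi_a]\Big).$$
The Jacobian matrix of this inverse is a rank-one perturbation of the identity. Since $\omega_au_a'[\psi_a]=m_a\hat\sigma_a$, its determinant is (6). □

### 3.4 The Effect of One Bounce

A bounce changes $R_a$ by about $\varepsilon_aD_a$. We now estimate this change. A bar denotes the average over $a=1,\dots,K$. At a marker, put
$$\varphi_0=\min\{1,P/R_0\},\qquad\varphi_a=\min\{1,\varepsilon P/R_a\}\quad(a\ge1).$$

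**Lemma 3.6.** *There is an absolute constant $C_1$ such that, conditional on the state at a good marker,*
$$\mathrm E\,D_0\le P(C_1\varphi_0-1),\qquad\mathrm E\,\bar D\ge P\Big(\frac{\bar\varphi}{64}-\frac1K\Big).$$

*Proof.* We always have $|D_a|\le M$, so the failure event of Lemma 3.5 is negligible. The density (6) lies between $\frac12$ and $\frac32$. Except with probability $O^*(\sqrt\delta)$, we therefore have
$$|\hat p_a|\ge\sqrt{\delta M}\quad\text{for all }a.\tag{7}$$
By (5), assuming (7) changes the expectations by $O^*(\sqrt\delta P)=o(P/K)$. Under (7), position errors of size $O^*(\delta\sqrt M)$ are $o(|\hat p_a|)$. We use the scaled time $s\in[0,I]$.

*Oscillator 0.* Up to position errors, $p_0$ has speed at most $5/4$. If $|\hat p_0|>6P$, it keeps its sign during the bounce. Then (5) gives $D_0\le2P/1.24+o(P)$ when $\hat\sigma_0=1$, and $D_0\le-2P/0.76+o(P)$ when $\hat\sigma_0=-1$.

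By (6), these signs have probabilities $3/8$ and $5/8$, and
$$\frac38\cdot\frac2{1.24}-\frac58\cdot\frac2{0.76}<-1.03.$$
The event $|\hat p_0|\le6P$ has probability $O(\varphi_0)$, and $|D_0|\le4.1P$ on it. This proves the first inequality.

*The other oscillators.* For $a\ge1$, we have $1/K\le\varepsilon/2$, so (2) and Lemma 3.3(2) give
$$p_a(s)\ge\hat p_a-|\hat p_a|/2+\varepsilon s/2.$$
Thus a positive $p_a$ stays positive, and
$$G_a:=\int_0^I(\sigma_a-\hat\sigma_a)\,ds\ge0.$$
If $-\varepsilon P/4\le\hat p_a<0$, then $p_a(s)>0$ for $s\ge P$, and so $G_a\ge P/2$. This event has probability at least $\varphi_a/16$. Hence
$$\mathrm E\,\bar G\ge P\bar\varphi/32-o(P/K).\tag{8}$$

Let $\beta=\frac1K\sum_{a\ge1}\hat\sigma_a$. Then $\bar D=\beta I+\bar G+O^*(\delta P)$, and it remains to bound the correlation of $\beta$ and $I$.

Let $\hat p_0(s)$ follow the ideal flow with $\gamma=\frac14$ from $(\hat u_0,\hat p_0)$. By Lemma 3.4(1), its sign differs from $\sigma_0$ only during passages near zero, each of length $O^*(\delta\sqrt M)$. These passages are $\Omega(R_{\min})$ apart, and by (7) the first starts at $s=\Omega(\sqrt{\delta M})$. They therefore occupy a fraction $O^*(\sqrt\delta)$ of $[0,I]$. Equation (5) becomes
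$$(1+\varepsilon\beta)I+\frac14\int_0^I\operatorname{sgn}\hat p_0(s)\,ds=2P-\varepsilon\bar G+O^*(\sqrt\delta P).$$

For $|\xi|\le\varepsilon$, define $\hat I(\xi)$ by
$$(1+\xi)\hat I+\frac14\int_0^{\hat I}\operatorname{sgn}\hat p_0(s)\,ds=2P.$$
The left side has slope at least $\frac12$ in $\hat I$. So $\hat I\le4P$, the function $\hat I$ is $8P$-Lipschitz in $\xi$, and $|I-\hat I(\varepsilon\beta)|\le2\varepsilon\bar G+O^*(\sqrt\delta P)$. It follows that
$$\bar D\ge\beta\hat I(\varepsilon\beta)+\bar G/2-o(P/K).\tag{9}$$

By (6), the expectation of $\beta\hat I(\varepsilon\beta)$ equals the expectation of $\beta f(\varepsilon\beta)$ under independent uniform phases, where
$$f(\xi)=\hat I(\xi)(1-\hat\sigma_0/4-\xi).$$
The function $f$ is $16P$-Lipschitz and depends only on the phase of oscillator 0. Under uniform phases, $\beta$ is independent of that phase and has mean 0 and variance $1/K$. The expectation is therefore at least $-16\varepsilon P/K$. Together with (8) and (9), this proves the second inequality. □

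### 3.5 Balance in a Stationary Run

Run the chain on $[0,1]$ from a stationary distribution $\pi$. Let $\mathcal E$ be the event that (T2) and $H\le\Lambda M^{1.5}$ hold throughout. The run is tame on $\mathcal E$. By Lemma 2.3 and Doob's inequality, $\Pr(\mathcal E^c)=O(\sqrt K/\Lambda)$.

Let $\sum'$ denote summation over the good markers in $[\delta,1-\delta]$.

**Lemma 3.7.** *With errors $O(B\Lambda^{-1/2})$, we have*
$$\mathrm E\Big[\mathbf 1_{\mathcal E}{\sum}'I\Big]\approx B,\qquad\mathrm E\Big[\mathbf 1_{\mathcal E^c}{\sum}'I\Big]\approx0,\qquad\mathrm E{\sum}'D_a\approx0\quad\text{for each }a.$$

*Proof.* Lemma 2.3 and (1) give $\mathrm E_\pi(|u_a|+|v_a|+|w|)=O^*(\sqrt M)$. From (2) and $\mathrm E_\pi\mathcal Lw=\mathrm E_\pi\mathcal Lu_a=0$, we obtain
$$M\pi(d\le0)=B+O^*(\sqrt M),\qquad\mathrm E_\pi\sigma_a=O^*(M^{-1/2}).\tag{10}$$

The drift of $R_a$ is $\operatorname{sgn}(u_a)\mathcal Lu_a+\sigma_a\mathcal Lp_a$, up to a constant times the rate of sign changes of $u_a$ and $p_a$. That rate has mean $O^*(\sqrt M)$ by Lemma 2.2(2). The terms containing $m_a$ cancel. So $\mathrm E_\pi\mathcal LR_a=0$ and (10) yield
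$$M\,\mathrm E_\pi[\sigma_a\mathbf 1\{d\le0\}]=B\,\mathrm E_\pi[\sigma_a\mathbf 1\{d\ge0\}]+O^*(\sqrt M)=O^*(\sqrt M).\tag{11}$$

Next we show that good bounces contain nearly all the contact time. The mean rate of down-moves of $W$ is at most $2B$. Lemma 2.2(1) therefore gives
$$\pi(|w|\le10P_{\min})=O(\sqrt K/\Lambda),\qquad\pi\big(\min_aR_a\le2R_{\min}\big)=O(K^2/\Lambda).$$
Both probabilities are $O(\Lambda^{-1/2})$.

On $\mathcal E$, Lemma 3.3 shows that cycles cover every time in $[2\delta,1-2\delta]$ with $|w|\ge10P_{\min}$. If a marker is not good, then by Lemma 3.4(2) some radius is at most $2R_{\min}$ throughout its fall. The fall is at least a fifth of its cycle. Hence the cycles of good markers, counted only on $\mathcal E$, have expected total length at least $1-O(\Lambda^{-1/2})$.

By Lemma 3.3(3), $\mathrm E[\mathbf 1_{\mathcal E}\sum'I]\ge B-O(B\Lambda^{-1/2})$. Comparing with (10), all other contact time has expectation $O(B\Lambda^{-1/2}/M)$, including all contact time on $\mathcal E^c$. The first two claims follow, and the third follows from (11). □

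*Proof of Proposition 3.2.* Define a probability distribution on states by
$$\nu(\mathcal A)\ \propto\ \mathrm E\Big[\mathbf 1_{\mathcal E}{\sum}'P\cdot\mathbf 1\{\text{the state at the marker lies in }\mathcal A\}\Big].$$
By (5) and Lemma 3.7, the normalising constant is at least $(1-o(1))B/4.1$. Lemma 3.3(1) then implies:

> $(\ast)$ The falls of good markers with state in $\mathcal A$, counted only on $\mathcal E$, have expected total length at least $\nu(\mathcal A)/5$.

Markers are stopping times, and their expected number is $O(M)$. After a good marker, $P\le I$ with probability $1-M^{-\omega(1)}$. Lemma 3.7 thus also gives $\mathrm E[\mathbf 1_{\mathcal E^c}\sum'P]=O(B\Lambda^{-1/2})$.

Now sum Lemma 3.6 over good markers, using the strong Markov property, and apply the last claim of Lemma 3.7. Since $\Lambda^{-1/2}=o(1/K)$, we obtain
$$\mathrm E_\nu\varphi_0\ge c_1:=\frac1{2C_1},\qquad\mathrm E_\nu\bar\varphi\le\frac{65}K.$$

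The first inequality gives $\nu(P\ge c_1R_0/2)\ge c_1/2$. For a constant $c_2>0$, statement $(\ast)$ and Lemmas 3.4(2) and 2.2(1) give
$$\nu\big(R_0\le c_2\sqrt{M/K}\big)\le5\,\pi\big(|u_0|\le2c_2\sqrt{M/K}\big)=O(c_2).$$
Choose $c_2$ to make this at most $c_1/4$. By Markov's inequality, $\nu(\bar\varphi>520/(c_1K))\le c_1/8$.

So, with $\nu$-probability at least $c_1/8$, we have $P\ge\frac12c_1c_2\sqrt{M/K}$, and at least $K/2$ indices $a\ge1$ satisfy $\varphi_a\le1040/(c_1K)$. The last bound is below 1 if $K_0$ is large enough. For these indices,
$$R_a\ge c_1\varepsilon KP/1040\ge c_3\sqrt{KM}$$
with a constant $c_3>0$.

Consider the fall of such a marker $\tau$. It lasts at least $P_{\min}/(2B)$, which is much longer than the period of any oscillator. By Lemma 3.4, each of these oscillators has $|u_a|\ge R_a(\tau)/2$ for a fraction $\frac12-o(1)$ of the fall. Hence, for at least a quarter of the fall, at least a quarter of them satisfy this simultaneously. At those times, (1) gives
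$$r\ge\frac K8\cdot\frac MK\cdot\frac{c_3\sqrt{KM}}2=\frac{c_3}{16}\sqrt K\,M^{1.5}.$$
By $(\ast)$ and stationarity, this inequality has $\pi$-probability at least $c_1/160$. □

*Proof of Theorem 3.1.* The upper bound follows from Lemma 2.3. For the lower bound, let $K=\lfloor(k-6)/2\rfloor$.

If $K\ge K_0$, take $\mathrm{Bounce}_{M,K}$ with $M=K\lfloor n/(6K)\rfloor$. Pad each string to length $n$ with a block of irrelevant bits. This uses at most $2K+6\le k$ blocks and does not change the continuous-time dynamics of the other blocks. For small $c$, Proposition 3.2 applies and gives the claim.

If $K<K_0$, then $k$ is bounded. Take $g=uv$, where $u$ and $v$ are the numbers of 1-bits of $x$ and $y$ minus $\lfloor n/2\rfloor$. Then $r\ge\lfloor n/2\rfloor|u|$, and Lemma 2.2(1) gives $\mathrm E_\pi|u|=\Omega(\sqrt n)$. □

## 4 AN ARCHIVE DOES NOT REMOVE THE REGRET

The archive of [7] stores some of the evaluated pairs without influencing the search. It is charged the smallest regret of a stored predator. The next theorem applies to every archive of this kind, whatever its size.

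**Theorem 4.1.** *There is a constant $c'>0$ such that, for all sufficiently large $n$, some bilinear game with a pure Nash equilibrium has the following properties.*

1. *From every initial pair, the expected long-run fraction of iterations with $r(x_t)<n^{1.5+c'}$ is at most $\exp(-n^{c'})$.*
2. *From some initial pair, with probability at least $1-\exp(-n^{c'})$, every predator evaluated in the first $\exp(n^{c'})$ iterations has regret at least $n^{1.5+c'}$. In particular, no Nash equilibrium is found in that time.*

*Proof.* Let $J=\lfloor n^{\eta/10}\rfloor$, $K=J^2$ and $M=K\lfloor n/(6JK)\rfloor$. Take the sum of $J$ copies of $\mathrm{Bounce}_{M,K}$ on disjoint bits, padded to length $n$. Its regret is the sum of the regrets of the copies.

In continuous time the copies evolve independently. From any initial pair, the limit law $\pi$ is therefore a product of stationary distributions. By Proposition 3.2 and a Chernoff bound, except with $\pi$-probability $e^{-c_0J/8}$,
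$$r\ge\tfrac12c_0^2J\sqrt K\,M^{1.5}=\Omega(\sqrt J\,n^{1.5}).$$
This proves (1).

Now start RLS-PD from $\pi$. By a union bound, the same inequality holds in all of the first $e^{c_0J/16}$ iterations, except with probability $e^{-c_0J/16}$. By averaging, some fixed initial pair has no larger failure probability.

Every evaluated predator is within one bit flip of some $x_t$. In this game, flipping a predator bit changes $g$, and hence $r$, by at most $n$. This proves (2) for sufficiently small $c'$. □

## 5 CONCLUSION

On bilinear games with interactions in $[-1,1]$ and $2\le k\le n^c$ blocks, the worst-case regret rate of RLS-PD is $\Theta(\sqrt k\,n^{1.5})$. The $\tilde O(n^{1.5})$ bound known for Bilinear\* therefore does not extend to all bilinear games. For worst-case initial pairs, neither do the polynomial runtime and the benefit of an archive.

Our exponent $c$ is very small, and the worst-case exponent without a restriction on $k$ remains open. We have not shown that Theorem 4.1(2) holds under uniform initialisation. It would also be useful to know whether populations or crossover prevent the transfer between blocks on which our example depends.
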